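\documentclass[twocolumn,aps,prx,amssymb,amsfonts,amsmath,longbibliography]{revtex4-2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dphi}{\overline{\varphi}}
\newcommand{\hP}{\widehat{\Psi}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hu}{\widehat{u}}

\begin{document}

\title{A Short Proof that Wavelet Fields Are Well-Conditioned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Marchand, Ozawa, Biroli and Mallat
which underlies the Wavelet Conditional Renormalization Group. If a stationary
field has the spectrum $c|k|^{-\zeta}$ and the wavelets have $q\geq\zeta/2$
vanishing moments, then the covariance eigenvalues of the normalized wavelet
fields lie between two positive constants, the same at all scales. The proof
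writes each eigenvalue, up to normalization, as an average of
$|\omega|^{-\zeta}$ over the aliases $\omega$ of one wave-vector. Vanishing
moments bound this average from above, and compactness bounds it from below.
Coarse-grained fields are not used, and the wavelets need not be smooth. The
same constants hold for every finite correlation length. We also show that the
vanishing moment hypothesis is necessary, and we correct the filter condition
through which it was originally stated.
\end{abstract}

\maketitle

\section{Introduction}

A field at a second-order phase transition fluctuates on all length scales.
Its covariance has eigenvalues which diverge like $|k|^{-\zeta}$ at small
wave-vectors $k$, and this slows down both sampling and parameter estimation.
The renormalization group avoids the divergence by treating one scale at a
time~\cite{Wilson}. It relies on the expectation that the fluctuations
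belonging to a single scale are not critical.

Marchand, Ozawa, Biroli and Mallat turned this expectation into a theorem when
they introduced the Wavelet Conditional Renormalization Group~\cite{MOBM}. They
represent the fluctuations at scale $2^j$ by a field $\dphi_j$ of normalized
wavelet coefficients. Their Theorem~IV.1 bounds the covariance eigenvalues of
$\dphi_j$ above and below, uniformly in $j$, for wavelets with $q\geq\zeta/2$
vanishing moments. The two bounds are obtained from different fields. For the
lower bound, $\dphi_j$ is compared with the coarse-grained field
$\varphi_{j-1}$, whose spectrum is computed and then estimated with the
infinite product defining the scaling function. For the upper bound, a second
spectrum is computed and its trace is estimated. The purpose of this paper is
to obtain both bounds from one formula.

Related results have a long history in harmonic analysis and statistics.
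Moulines, Roueff and Taqqu~\cite{MRT} express the spectrum of wavelet
coefficients of one-dimensional power-law processes as a sum over aliases, and
prove its continuity for sufficiently regular wavelets. Bounds over all scales
jointly belong to the theory of operators in wavelet bases~\cite{Meyer,DJP}.
Guth, Coste, De~Bortoli and Mallat~\cite{Guth} derive such a bound from a
theorem of Meyer, for wavelets of class $C^q$ with $q\geq\zeta$ vanishing
moments. These hypotheses are stronger than those of Ref.~\cite{MOBM}, whose
proof is the only one we know in its generality. The idea behind our lower
bound comes from the study of integer translates, where Jia and
Micchelli~\cite{JM} deduce stability from the pointwise non-degeneracy of a
continuous periodic Gram matrix. None of these results is assumed below.

\subsection{A Brief Overview of the Proof}

Sampling on $\Z^d$ identifies a wave-vector $k$ with its \emph{aliases}, which
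form the set $[k]=k+2\pi\Z^d$. Let $\hP$ be the vector of Fourier transforms of
the wavelets. For a unit vector $v$, give the alias $\omega$ the weight
\[
p_v(\omega)=|v^*\hP(\omega)|^2 .
\]
In the Fourier domain, orthonormality of the wavelets reads
\begin{equation}
\label{mass}
\sum_{\omega\in[k]}p_v(\omega)=1\quad\mbox{for all $k$ and $v$}.
\end{equation}
Up to a normalization factor, the spectrum of $\dphi_j$ in the direction $v$ is
the average of $|\omega|^{-\zeta}$ with these weights. It can be large only if
there is too much weight near $\omega=0$, which vanishing moments exclude. It
can be small only if the weight escapes to infinity, which is impossible
because $(k,v)$ ranges over a compact set.

Section~\ref{sec:setting} recalls the definition of wavelet fields and computes
their spectrum. Section~\ref{sec:results} states the theorem, examines its
hypothesis, and extends it to finite correlation lengths.
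Appendix~\ref{app:proof} proves the theorem. Appendix~\ref{app:more} checks
Eq.~(\ref{mass}) for infinite filters and proves the complementary statements.

\section{Wavelets and Stationary Fields}
\label{sec:setting}

This section fixes the framework, which is that of Ref.~\cite{MOBM}. We write
$Q=[-\pi,\pi]^d$, $N=2^d-1$ and $\widehat f(k)=\int f(x)e^{-ik\cdot x}dx$. A
star denotes the conjugate transpose.

\subsection{Orthogonal Wavelets}

Wavelets are specified by a real one-dimensional filter $G$, whose Fourier
series satisfies
\begin{equation}
\label{filter}
\begin{gathered}
|\hG(k)|^2+|\hG(k+\pi)|^2=2,\qquad \hG(0)=\sqrt2,\\
\hG(k)\neq0\quad\mbox{for }|k|\leq\pi/2 .
\end{gathered}
\end{equation}
Set $h_0=\hG/\sqrt2$ and $h_1(k)=e^{-ik}h_0(k+\pi)^*$. The scaling function
$u_0$ and the wavelet $u_1$ are given by $\hu_0(k)=\prod_{r\geq1}h_0(2^{-r}k)$
and
\begin{equation}
\label{twoscale}
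\hu_b(2k)=h_b(k)\,\hu_0(k),\qquad b=0,1 .
\end{equation}
In dimension $d$, the wavelets $\psi^1,\dots,\psi^N$ are the products
$u_{b_1}(x_1)\cdots u_{b_d}(x_d)$ with $(b_1,\dots,b_d)\neq0$. They form a
column vector $\Psi$, and $\hP(0)=0$ because $\hG(\pi)=0$.

The main case is a finite filter. The construction of Refs.~\cite{Mallat,Daub}
then gives compactly supported wavelets such that the functions
\[
\psi^m_{j,n}(x)=2^{-jd/2}\psi^m(2^{-j}x-n),\quad j\in\Z,\ n\in\Z^d,
\]
are orthonormal in ${\bf L^2}(\R^d)$. We also allow infinite filters for which
$\hG$ and $\hu_0$ are continuous, as the proof in Ref.~\cite{MOBM} requires. In
both cases $\hP$ is continuous.

\subsection{Spectrum of a Wavelet Field}

A real centered stationary field $\varphi$ has the spectrum $\lambda_\varphi$
if its integrals $\varphi(f)$ against real test functions satisfy
\[
\langle\varphi(f)\,\varphi(g)\rangle=\frac1{(2\pi)^d}\int_{\R^d}
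\lambda_\varphi(k)\,\widehat f(k)\,\widehat g(k)^*\,dk .
\]
A power law defines a generalized field, whose test functions are those with
$\int\lambda_\varphi|\widehat f|^2<\infty$. The wavelet field at scale $2^j$ is
$\dphi_j(m,n)=a_j^{-1}\varphi(\psi^m_{j,n})$, where $a_j$ is fixed by
$\sum_m\langle|\dphi_j(m,n)|^2\rangle=1$.

The Fourier transform of $\psi^m_{j,n}$ is
$2^{jd/2}e^{-i\omega\cdot n}\widehat\psi^m(\omega)$ with $\omega=2^jk$. The
$N\times N$ covariance matrix of $\dphi_j$ between the sites $n$ and $n'$ is
therefore
\[
\frac{a_j^{-2}}{(2\pi)^d}\int_{\R^d}\lambda_\varphi(2^{-j}\omega)\,
\hP(\omega)\hP(\omega)^*\,e^{-i\omega\cdot(n-n')}\,d\omega .
\]
Cutting $\R^d$ into translates of $Q$ turns it into
$(2\pi)^{-d}\int_Q\Lambda_j(k)e^{-ik\cdot(n-n')}dk$, where
\begin{equation}
\label{symbol}
\Lambda_j(k)=a_j^{-2}\sum_{\omega\in[k]}\lambda_\varphi(2^{-j}\omega)\,
\hP(\omega)\hP(\omega)^* .
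\end{equation}
The term $\omega=0$, where $\hP$ vanishes, is counted as zero in all such sums.
By Tonelli's theorem, the variances are finite, and the calculation is valid,
exactly when the trace of the sum is integrable over $Q$. The normalization
says that ${\rm Tr}\,\Lambda_j$ has mean $1$ over $Q$. The covariance
eigenvalues $\lambda_{\dphi_j}(k)$ are the $N$ eigenvalues of $\Lambda_j(k)$.

\section{Conditioning of Wavelet Fields}
\label{sec:results}

We first state the theorem of Ref.~\cite{MOBM}. We then show that its
hypothesis cannot be weakened, and that its constants remain valid away from
the critical point.

\subsection{Uniform Spectral Bounds}

Following Ref.~\cite{MOBM}, we say that the wavelets have $q$ vanishing moments
if
\begin{equation}
\label{moments}
|\hP(k)|={\cal O}(|k|^q)\quad\mbox{as }k\to0 .
\end{equation}
We do not require $q$ to be an integer.

\begin{theorem}
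\label{main}
Suppose that $\varphi$ has the spectrum $\lambda_\varphi(k)=c\,|k|^{-\zeta}$ on
$\R^d$, with $c>0$ and $\zeta\geq0$, and that the wavelets have $q\geq\zeta/2$
vanishing moments. Then the wavelet fields are well defined, and there are
constants $0<A\leq B<\infty$ such that
\begin{equation}
\label{bounds}
A\leq\lambda_{\dphi_j}(k)\leq B
\end{equation}
for every $j\in\Z$ and every $k\in[-\pi,\pi]^d$.
\end{theorem}

Appendix~\ref{app:proof} derives this from Eq.~(\ref{symbol}). The endpoint
$q=\zeta/2$ is included, and the field need not be Gaussian.

The simplification lies mainly in the lower bound. One compactness argument
replaces three steps of Ref.~\cite{MOBM}: the comparison with $\varphi_{j-1}$,
the calculation of the spectrum of $\varphi_{j-1}$, and the lower bound on the
infinite product. It also avoids a delicate point, since $\varphi_{j-1}$ has
infinite variance when $\zeta\geq d$. For the upper bound, we keep from
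Ref.~\cite{MOBM} the idea of isolating the smallest alias, and apply it
directly to the quadratic form. The two bounds then control the normalization,
with no separate convergence argument. The identity~(\ref{mass}) is standard,
and Ref.~\cite{MOBM} uses it channel by channel. We include its proof because
we need it at every $k$, and not only almost everywhere.

\subsection{Vanishing Moments and the Filter Condition}

The theorem in Ref.~\cite{MOBM} is printed with the condition
$\hG(k)=\sqrt2+{\cal O}(|k|^q)$. The accompanying text presents it as a
criterion for $q$ vanishing moments, and the proof uses it only through
Eq.~(\ref{moments}). This criterion needs a correction.

\begin{proposition}
\label{sharp}
Let $\lambda_\varphi(k)=c\,|k|^{-\zeta}$.

(i) If the wavelet field is well defined and has bounded covariance eigenvalues
at one scale, then Eq.~(\ref{moments}) holds with $q=\zeta/2$.

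(ii) Equation~(\ref{moments}) is equivalent to $\hG(k+\pi)={\cal O}(|k|^q)$,
and also to $|\hG(k)|=\sqrt2+{\cal O}(|k|^{2q})$.

(iii) There are filters, both finite and infinite, with
$\hG(k)=\sqrt2+{\cal O}(|k|^2)$, for which the eigenvalues are unbounded when
$d=1$ and $\zeta=5/2$.
\end{proposition}

The proof is given in App.~\ref{app:sharp}. By (iii), the printed condition
cannot be taken literally. By (i), nothing is lost in replacing it by
Eq.~(\ref{moments}): Theorem~\ref{main} covers every filter of
Sec.~\ref{sec:setting} and every $\zeta\geq0$ for which the conclusion is true.

\subsection{Finite Correlation Length}

Reference~\cite{MOBM} mentions, without details, that its bounds extend to a
finite correlation length $\xi$. Appendix~\ref{app:xi} shows that the proof
above needs only a change of the function being averaged.

\begin{corollary}
\label{xi}
For wavelets with $q\geq\zeta/2$ vanishing moments, Eq.~(\ref{bounds}) holds
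for all the spectra
\[
\lambda_\varphi(k)=\frac{c}{|k|^\zeta+(2\pi/\xi)^\zeta},\qquad \xi>0,
\]
with the constants $A$ and $B$ of Eq.~(\ref{constants}), which do not depend on
$\xi$.
\end{corollary}

\section{Conclusions and Discussions}

Orthonormality makes the spectrum of a wavelet field an average of the spectrum
of the original field, and both conditioning bounds follow from this fact. For
finite filters, the proof uses only that the $\psi^m$ are finitely many
compactly supported functions of zero mean, with orthonormal integer translates
and with the decay in Eq.~(\ref{moments}). It thus applies as well to
non-separable wavelets and to multiwavelets.

The price of compactness is that $A$ depends on a radius $R$ for which we give
no formula, whereas Ref.~\cite{MOBM} expresses $A$ through the minimum over $Q$
of the Fourier modulus of the scaling function. Like the original theorem, our
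result concerns each scale separately. It does not address the conditioning of
non-Gaussian Hessians, which Ref.~\cite{MOBM} leaves open.

\appendix

\section{Averages over Aliases}
\label{app:proof}

We first verify that the weights have total mass one, and then prove the
theorem. Throughout, $v$ is a unit vector of $\CC^N$.

\subsection{Proof of Eq.~(\protect\ref{mass})}

Suppose that the wavelets have compact support; infinite filters are treated in
App.~\ref{app:infinite}. The function $g=v^*\Psi$ has orthonormal integer
translates. The locally finite sum
\[
z(x)=\sum_{n\in\Z^d}g(x+n)\,e^{-ik\cdot(x+n)},
\]
known as a Zak transform, is $\Z^d$-periodic with Fourier coefficients
$\widehat g(\omega)$, $\omega\in[k]$. By Parseval's identity,
\begin{align*}
\sum_{\omega\in[k]}p_v(\omega)&=\int_{[0,1]^d}|z(x)|^2\,dx\\
&=\sum_{n}e^{-ik\cdot n}\int_{\R^d}g(x+n)\,g(x)^*\,dx=1 .
\end{align*}

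\subsection{Proof of Theorem~\protect\ref{main}}
\label{app:main}

For $\lambda_\varphi(k)=c|k|^{-\zeta}$, the sum in Eq.~(\ref{symbol}) is
$c\,2^{j\zeta}S(k)$, where $S$ does not depend on $j$ and
\begin{equation}
\label{average}
v^*S(k)\,v=\sum_{\omega\in[k]}|\omega|^{-\zeta}\,p_v(\omega).
\end{equation}

\emph{Lower bound.} For $R\geq1$, let $U_R$ be the set of pairs $(k,v)$, with
$k\in Q$ and $|v|=1$, for which the aliases in the open ball $|\omega|<R$ have
total weight larger than $1/2$. These sets are relatively open because $\hP$ is
continuous. They increase with $R$, and by Eq.~(\ref{mass}) they cover the
compact set of all pairs. One of them therefore contains every pair, and for
this $R$
\[
v^*S(k)\,v\geq\alpha:=R^{-\zeta}/2 .
\]

\emph{Upper bound.} Since $2q\geq\zeta$, the quantity
\[
M=\sup_{0<|\omega|\leq1}|\omega|^{-\zeta}\,|\hP(\omega)|^2
\]
is finite. At most one alias has $|\omega|\leq1$, and it contributes at most
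$M$ to Eq.~(\ref{average}). The others have $|\omega|^{-\zeta}\leq1$ and total
weight at most $1$. Hence
\[
v^*S(k)\,v\leq\beta:=M+1 .
\]

\emph{Normalization.} The mean $\rho$ of ${\rm Tr}\,S$ over $Q$ now lies in
$[N\alpha,N\beta]$. The wavelet fields are thus well defined, and
$\Lambda_j=S/\rho$ for every $j$. This proves Eq.~(\ref{bounds}) with
\begin{equation}
\label{constants}
A=\frac{\alpha}{N\beta}\quad\mbox{and}\quad B=\frac{\beta}{N\alpha}.
\qquad\Box
\end{equation}

\section{General Filters and Spectra}
\label{app:more}

\subsection{Orthonormality for infinite filters}
\label{app:infinite}

We derive Eq.~(\ref{mass}) from Eq.~(\ref{filter}) without compact support.
This is a pointwise form of the orthonormality theorem of Mallat~\cite{Mallat},
which Ref.~\cite{MOBM} quotes. The argument is the classical minimum principle
for transfer operators~\cite{CR,Daub}.

In one dimension, let $\Phi(k)=\sum_{\ell\in\Z}|\hu_0(k+2\pi\ell)|^2$.
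Separating even and odd $\ell$ gives the convex combination
\[
\Phi(2k)=|h_0(k)|^2\,\Phi(k)+|h_0(k+\pi)|^2\,\Phi(k+\pi).
\]
The same separation shows by induction on $r$, starting from $|\hu_0|\leq1$,
that any $2^r$ consecutive terms of the series sum to at most $1$. Thus
$\Phi\leq1$. Being a sum of non-negative continuous functions, the periodic
function $\Phi$ is lower semicontinuous, so it has a minimizer
$k_0\in[-\pi,\pi]$. Since $h_0(k_0/2)\neq0$, the convex combination forces
$k_0/2$ to be a minimizer too. Iterating,
\[
\min\Phi=\Phi(2^{-r}k_0)\geq|\hu_0(2^{-r}k_0)|^2\longrightarrow1 .
\]
Hence $\Phi=1$ everywhere. Equation~(\ref{twoscale}) and the definition of
$h_1$ then give
\[
\sum_{\omega\in[2k]}\hu_b(\omega)\,\hu_{b'}(\omega)^*
=\sum_{s\in\{k,k+\pi\}}h_b(s)\,h_{b'}(s)^*=\delta_{b,b'} .
\]
In dimension $d$, each entry of $\sum_{\omega\in[k]}\hP(\omega)\hP(\omega)^*$
is a product of $d$ such sums. This matrix is therefore the identity, which is
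Eq.~(\ref{mass}).

The Shannon filter is discontinuous, but Theorem~\ref{main} holds for it as
well. Here $\hu_0$ and $|\hu_1|$ are the indicator functions of $[-\pi,\pi)$
and $[-2\pi,-\pi)\cup[\pi,2\pi)$. Each of these disjoint sets contains exactly
one alias of each $k$, which gives Eq.~(\ref{mass}). Any $R>2\pi\sqrt d$ works
in the lower bound.

\subsection{Proof of Proposition~\protect\ref{sharp}}
\label{app:sharp}

(i) If the wavelet field is well defined, then $\Lambda_j=S/\rho$ with
$0<\rho<\infty$. Keeping only $\omega=k$ in Eq.~(\ref{average}) and maximizing
over $v$ gives
\begin{equation}
\label{onealias}
\max\lambda_{\dphi_j}(k)\geq\rho^{-1}|k|^{-\zeta}\,|\hP(k)|^2 .
\end{equation}
If the left-hand side is bounded, then $|\hP(k)|={\cal O}(|k|^{\zeta/2})$.

(ii) Each component of $\hP$ has a factor $\hu_1$, and all its factors have
modulus at most $1$. On a coordinate axis, one component equals $\hu_1$.
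Equation~(\ref{moments}) is thus equivalent to $\hu_1(k)={\cal O}(|k|^q)$. The
first equivalence follows from $|\hu_1(2k)|=|h_0(k+\pi)|\,|\hu_0(k)|$ and
$\hu_0(k)\to1$. The second follows from $2-|\hG(k)|^2=|\hG(k+\pi)|^2$.

(iii) Let $d=1$ and $\zeta=5/2$. If $|\hG(k+\pi)|$ is comparable to $|k|$ near
$0$, then so is $|\hu_1(k)|$. The variance is then finite, but the right-hand
side of Eq.~(\ref{onealias}) diverges like $|k|^{-1/2}$. This happens for
\[
\hG(k)=\sqrt2\,|\cos(k/2)|=\sqrt2+{\cal O}(k^2),
\]
which satisfies Eq.~(\ref{filter}), is positive on $[-\pi/2,\pi/2]$, and has
the continuous product $\hu_0(k)=|\sin(k/2)/(k/2)|$.

A finite example is the filter whose values at $n=-1,0,1,2$ are
\[
\frac{1}{4\sqrt2}\,\big(3-\sqrt3,\ 3+\sqrt3,\ 1+\sqrt3,\ 1-\sqrt3\big).
\]
It satisfies Eq.~(\ref{filter}), because $\sum_nG(n)=\sqrt2$ and
\[
|\hG(k)|^2=1+\frac{5+2\sqrt3}{8}\cos k-\frac{2\sqrt3-3}{8}\cos3k .
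\]
Since $\sum_nnG(n)=0$, we have $\hG(k)=\sqrt2+{\cal O}(k^2)$. Since
$\sum_n(-1)^nnG(n)=(1-\sqrt3)/\sqrt2\neq0$, the zero of $\hG$ at $\pi$ is
simple. $\Box$

\subsection{Proof of Corollary~\protect\ref{xi}}
\label{app:xi}

With $t=(2^{j+1}\pi/\xi)^\zeta$, the function $\lambda_\varphi(2^{-j}\omega)$
is a positive multiple of
\[
w(\omega)=\frac{1+t}{|\omega|^\zeta+t}.
\]
Since $1/w$ is a convex combination of $|\omega|^\zeta$ and $1$, the value
$w(\omega)$ lies between $|\omega|^{-\zeta}$ and $1$. Thus $w\geq R^{-\zeta}$
for $|\omega|<R$, while $w\leq|\omega|^{-\zeta}$ for $|\omega|\leq1$ and
$w\leq1$ for $|\omega|>1$. The three steps of App.~\ref{app:main} therefore
hold at each scale with $w$ in place of $|\omega|^{-\zeta}$ in
Eq.~(\ref{average}), and with the same $\alpha$ and $\beta$. $\Box$

\end{document}
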